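# An Elementary Proof of the f-Approximation for Wildcard-Based Flow Statistics Collection in SDNs

Claude

*Autonomous unpublished manuscript*

***Abstract*— The cost-optimized flow statistics collection (CO-FSC) problem asks for wildcard requests that cover every flow in a software-defined network (SDN) while minimizing the largest cost on a switch. Xu *et al.* showed that it can be approximated within a factor f in polynomial time, where no flow visits more than f switches. Their proof rests on solving a linear program. We prove the same guarantee by one double count, with no linear program, no rounding and no cited result. The proof uses a new deterministic algorithm that keeps one counter per request. It applies to their cost model, in which the cost of a request is affine in its number of flows, with fixed nonnegative rational coefficients, and it takes O(m²f²) arithmetic operations for m flows. In this model the same count gives the factor f for control link costs. A longer argument, also deterministic, polynomial and free of linear programming, handles arbitrary nonnegative rational costs.**

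***Index Terms*— Flow statistics collection, wildcard, approximation, min-max covering, double counting.**

## I. INTRODUCTION

An SDN controller learns the traffic of its flows by polling switches. With a wildcard request, it reads the counters of all the flows on one switch that match a given pattern. Replies consume bandwidth and processing time, so the requests should reach every flow without burdening any single switch.

Xu *et al.* [1] formulated this task as the CO-FSC problem and proved it NP-hard. Their main result [1, Theorem 3] is a polynomial-time f-approximation, obtained by an algorithm called R-FSC. The argument has three parts: relax the integer program, solve the relaxation, and round the solution as Hochbaum did for set cover [2]. The rounding is short, but it needs a near-optimal fractional solution. The difficulty of balancing the switches is thus passed to the theorem that linear programs are solvable in polynomial time [3]. The primal-dual algorithm of [1] avoids the solver, but has no proven ratio.

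We show that *none of the three parts is needed*. Give each request a debt, and select the requests that owe nothing. Repeatedly charge the busiest switch for its selected requests, and let the flows repay debts until all of them are covered again. A charge to one switch adds at most the optimal cost to the debts of an optimal solution. Yet that solution receives at least a 1/f share of every repayment. Hence the charges cannot remain above f times the optimum.

The contributions of this paper are:

1) For the affine costs of [1], we give the debt-based algorithm D-FSC and a self-contained proof of the factor f (Section III). The proof consists of three counting observations.
2) For the same costs, we derive the factor f for control links [1, Theorem 9] from the same observations (Section IV).
3) We show by a separate, longer argument that both guarantees hold for arbitrary nonnegative rational costs without linear programming (Appendix). The first two results do not use it.

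The simplification comes from replacing R-FSC with a different algorithm. For R-FSC itself, we only recall the known rounding argument (Section III-C).

## II. PRELIMINARIES

### A. Network and Flow Models

Let $V$ be the set of switches and $\Gamma$ the set of flows, with $m=|\Gamma|\ge1$. Every flow visits at least one and at most $f$ switches. A *request* $s$ is a pair consisting of a switch and a wildcard. It covers the set $\Gamma_s$ of flows that visit the switch and match the wildcard. Requests with $\Gamma_s=\emptyset$ are discarded.

Let $Q$ be the set of requests, $Q_v$ the set of those on switch $v$, and $Q(\gamma)$ the set of those covering flow $\gamma$. As in [1], the wildcards partition the flows of each switch. Therefore

$$1\le |Q(\gamma)|\le f,\qquad \forall\gamma\in\Gamma. \tag{1}$$

Request $s$ costs $c_s=c_1|\Gamma_s|+c_2$, where $c_1$ and $c_2$ are fixed nonnegative rationals. We choose the unit of cost so that both are integers. For the two metrics of [1], $(c_1,c_2)$ is $(96,188)$ in bytes and $(19,121)$ in hundredths of a millisecond.

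Write $c(S)=\sum_{s\in S}c_s$ and $C=c(Q)$. By Eq. (1), $|Q|\le\sum_s|\Gamma_s|\le mf$, so $C=O(mf)$.

### B. Cost-Optimized Flow Statistics Collection (CO-FSC)

A set $S\subseteq Q$ is a *cover* if it meets $Q(\gamma)$ for every flow $\gamma$. The CO-FSC problem is to find a cover that minimizes

$$\lambda(S)=\max_{v\in V}c(S\cap Q_v).$$

We fix an optimal cover $O$ and put $\lambda^*=\lambda(O)$. These appear only in the analysis.

## III. ALGORITHM FOR CO-FSC

### A. A Debt-Based Algorithm

D-FSC keeps a debt $d_s$ for each request $s$ and runs for $K=C+1$ rounds.

**Algorithm 1** D-FSC: Debt-Based FSC

1. Set $d_s=0$ for all $s\in Q$.
2. **Repeat** $K$ times:
   - Record the set $S=\{s: d_s=0\}$.
   - **Step 1: Charging.** Take a switch $v$ that maximizes $c(S\cap Q_v)$. Set $d_s=c_s$ for all $s\in S\cap Q_v$.
   - **Step 2: Repaying.** For each flow $\gamma$ in turn, let $\delta=\min_{s\in Q(\gamma)}d_s$, and subtract $\delta$ from $d_s$ for all $s\in Q(\gamma)$.
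3. Output a recorded set with the smallest $\lambda(S)$.

### B. Performance Analysis

At all times $0\le d_s\le c_s$. Every recorded set is a cover: the first one is $Q$, and in Step 2 each flow leaves one of its requests with debt zero, where it stays until the next charge.

Let $L$ be the value of the output. Over the whole run, let $R$ be the total debt repaid, and $R_O$ the part repaid on requests in $O$. We make three observations.

- **(a) $KL\le R+C$.** Each round charges $\lambda(S)\ge L$, and at most $C$ is still owed at the end.
- **(b) $R\le fR_O$.** A flow repays the same amount on each of at most $f$ requests, and at least one of them lies in the cover $O$.
- **(c) $R_O\le K\lambda^*$.** Only debt that was charged can be repaid. Each round charges a single switch $v$, so it charges at most $c(O\cap Q_v)\le\lambda^*$ to requests in $O$.

Together they give

$$L\le f\lambda^*+\frac{C}{K}<f\lambda^*+1. \tag{2}$$

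Both $L$ and $f\lambda^*$ are integers, so $L\le f\lambda^*$. There are $K=O(mf)$ rounds, and each takes $O(mf)$ operations by Eq. (1). This proves the following theorem.

*Theorem 1: For costs $c_s=c_1|\Gamma_s|+c_2$ with fixed nonnegative rational $c_1,c_2$, D-FSC returns a cover $S$ with $\lambda(S)\le f\lambda^*$, using $O(m^2f^2)$ arithmetic operations on integers of size $O(mf)$.*

### C. Discussion

- **Comparison with R-FSC.** R-FSC computes an optimal solution $x\ge0$, of value $\tilde\lambda\le\lambda^*$, to the relaxation with constraints $\sum_{s\in Q(\gamma)}x_s\ge1$ and $\sum_{s\in Q_v}c_sx_s\le\tilde\lambda$. It selects a request $s$ only when $x_s$ is largest in some $Q(\gamma)$. Then $fx_s\ge1$ by Eq. (1), so each switch pays at most $f\tilde\lambda$. This is the argument of [1], [2]. It is as short as ours if $x$ is supplied for free, but a complete proof must also show how to compute $x$. Section III-B leaves no such step.

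- **The fractional benchmark.** In (b) and (c), replace $R_O$ by the total repayment with request $s$ weighted by $x_s$. Both observations remain valid with $\tilde\lambda$ in place of $\lambda^*$. Hence $L\le\lceil f\tilde\lambda\rceil$, although D-FSC never computes $x$.

- **The role of the cost model.** The proof of the ratio holds for any nonnegative integer costs. The affine form is used only to bound $C$, and thus the running time. The Appendix treats costs for which $C$ may be exponentially large.

## IV. LINK COST-OPTIMIZED FSC

### A. Problem Definition

With in-band control, each switch reaches the controller along a fixed path. Let $E^c$ be the set of control links, and let link $e$ have rational capacity $\kappa_e>0$. Let $Q_e$ be the set of requests whose switch uses $e$. The LCO-FSC problem [1] is to find a cover that minimizes

$$\eta(S)=\max_{e\in E^c}\frac{c(S\cap Q_e)}{\kappa_e}.$$

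Let $O$ now be optimal for this objective, with value $\eta^*$.

### B. Algorithm and Performance Analysis

For a trial value $\eta$, put $B_e=\lfloor\eta\kappa_e\rfloor$. Run D-FSC with one change: Step 1 takes a link $e$ that maximizes the *excess* $c(S\cap Q_e)-fB_e$, and charges the requests in $S\cap Q_e$.

We try every value $\eta=a/\kappa_e$ with $e\in E^c$ and $a\in\{0,\dots,C\}$. Among all the recorded covers, we output one with the smallest $\eta(S)$. This takes polynomial time.

One of the trial values equals $\eta^*$. In that run, $c(O\cap Q_e)\le B_e$ for every $e$, because costs are integers. Let $S_t$ and $e_t$ be the cover and the link of round $t$. Counting as in (a)–(c) gives

$$\sum_{t=1}^K c(S_t\cap Q_{e_t})\le R+C\le fR_O+C\le f\sum_{t=1}^K B_{e_t}+C. \tag{3}$$

So in some round the largest excess is at most $C/K<1$. Being an integer, it is at most zero. The cover of that round satisfies $c(S_t\cap Q_e)\le fB_e\le f\eta^*\kappa_e$ on every link. We obtain the following theorem.

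*Theorem 2: For the costs of Theorem 1 and positive rational capacities, the modified D-FSC is a deterministic polynomial-time f-approximation for LCO-FSC.*

Taking the sets $Q_v$ in place of $Q_e$, with capacities $1/\omega_v$, gives the same result for positive rational switch weights $\omega_v$ [1, Section III-C].

## V. RELATED WORKS

The closest work is [1], which supplies the problems and the guarantees proved here. Earlier proofs of such guarantees that we know of go through a fractional solution. Threshold rounding is due to Hochbaum [2], and it is still the method used for a related min-max covering problem in [4]. For small integer costs, an approximate solver for mixed packing and covering [5] could replace the exact one. That route needs the solver's convergence analysis as well as the rounding.

A second line of work minimizes the *total* cost of a cover combinatorially. Step 2 of D-FSC is the algorithm of Bar-Yehuda and Even [6], and observation (b) is their charging argument. One pass of their algorithm bounds only the total cost. Our addition is to recharge the busiest switch and to count over all the passes. We have not found this step in the literature.

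A third line repairs one violated constraint at a time and measures progress against an unknown solution. Examples are the perceptron analysis [7], which suggested D-FSC, and Papadimitriou's random walk for 2-SAT [8]. Austrin, Guruswami and Håstad [9] extended that walk to formulas in which half the literals of every clause can be satisfied. The Appendix adapts their walk. It removes the randomness by Carathéodory's support reduction, a device used for derandomization by Koller and Megiddo [10].

## VI. CONCLUSION

For affine request costs, the f-approximation for CO-FSC follows from comparing the debt charged with the debt repaid. The same comparison handles control links and weighted switches. We have not studied partial collection or measured the practical speed of D-FSC.

## APPENDIX: ARBITRARY COSTS

*Theorem 3: Suppose Eq. (1) holds, and let $w_1,\dots,w_p$ be nonnegative rational weight functions on $Q$, given in binary. A cover within a factor $f$ of the minimum of $\Lambda(S)=\max_g w_g(S)$ can be found in deterministic polynomial time, without solving a linear program.*

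This includes CO-FSC and LCO-FSC with arbitrary nonnegative rational request costs.

*Proof:* If $f=1$, then $Q$ is the only cover, so assume $f\ge2$. Scale all the weights to integers by a common factor. Let $N=|Q|$, and let $O$ be an optimal cover. Call $S$ *good* if it is a cover with $\Lambda(S)\le f\Lambda(O)$. If we ever meet a cover with $\Lambda(S)=0$, we output it and stop.

*A random step.* From any other set $S\subseteq Q$, move as follows.

- If $S$ is not a cover, take the first uncovered flow $\gamma$ and add a uniformly random $s\in Q(\gamma)$.
- Otherwise, take the first $g$ that maximizes $w_g(S)$, and remove one $s\in S$, chosen with probability $w_g(s)/w_g(S)$.

Define $A(S)=N+f|S\cap O|-|S|$, so that $0\le A\le fN$. Let $\Delta$ be the change of $A$ in one step from a set that is not good.

For an addition, $\mathbb E\Delta=f\Pr[s\in O]-1\ge0$, by Eq. (1) and because $O$ is a cover. For a removal, $\mathbb E\Delta=1-f\Pr[s\in O]\ge0$, because $w_g(S)>f\Lambda(O)\ge fw_g(O)$. In both cases $|\Delta|\in\{1,f-1\}$. Hence

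$$\mathbb E\,(A+\Delta)^2=A^2+2A\,\mathbb E\Delta+\mathbb E\Delta^2\ge A^2+1. \tag{4}$$

*Removing the randomness.* Maintain an explicit distribution $\mu$ on subsets of $Q$, initially concentrated on $\emptyset$. In each round, apply the step exactly to $\mu$, and then shrink its support as follows.

Let $\phi(S)\in\{0,1\}^{N^2+1}$ consist of the constant 1 and the indicators of $\{s,s'\}\subseteq S$ for all $(s,s')\in Q^2$. While the support has more than $N^2+1$ sets, use Gaussian elimination to find a nontrivial dependence $\sum_S a_S\phi(S)=0$ among them. By Cramer's rule, we may take the nonzero $a_S$ to be minors of a 0/1 matrix, up to sign. Since $\sum_S a_S=0$, some $a_S$ is positive. Replace $\mu$ by $\mu-\theta a$, where $\theta=\min_{a_S>0}\mu(S)/a_S$.

This leaves a distribution with smaller support and the same value of $\mathbb E\phi$. Whatever $O$ is, $A(S)^2$ is a linear function of $\phi(S)$, so $\mathbb EA^2$ is also unchanged.

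Run $(fN)^2+1$ rounds, and output the best cover seen in any support. If no support contained a good set, Eq. (4) would give $\mathbb EA^2\ge(fN)^2+1$ at the end. This contradicts $A\le fN$.

*Running time.* A step multiplies the support size by at most $N$, so a round needs at most $N(N^2+1)$ eliminations. A step multiplies a common denominator of $\mu$ by at most $N^2+1$ integers of the form $|Q(\gamma)|$ or $w_g(S)$. An elimination multiplies it by one minor $a_S$. There are polynomially many such factors, each of polynomial length, so all the numbers have polynomial length. □
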